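# Lipschitz Stability and Directional Derivatives without Lagrange Multipliers, under Perturbations That Preserve Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth programs that may have no Lagrange multiplier, under perturbations that leave them feasible. For constraints that are convex in the decision variable and defined by a semialgebraic cone, we prove that a square-root error bound, uniform over a neighborhood of the parameter, implies Lipschitz stability of the feasible set. For convex nonlinear programs with bounded feasible sets and such a bound, we compute the directional derivatives of the optimal cost. For nonconvex programs with independent equality gradients, we find a second-order condition that is necessary and sufficient for Lipschitz stability under every smooth perturbation preserving local feasibility. Under this condition and these perturbations, the local solutions of a problem without Lagrange multipliers have ordinary directional derivatives.

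**Key Words.** Sensitivity, stability, nonlinear programming, error bounds, Aubin property.

## 1. Introduction

The sensitivity analysis of smooth nonlinear programs is usually based on a constraint qualification. Under the hypothesis of Mangasarian and Fromovitz (MF), Robinson (Ref. 1) proved the Lipschitz stability of the feasible set. For convex programs satisfying Slater's condition, Gol'shtein (Ref. 2) computed the directional derivatives of the optimal cost. Under MF and a strong second-order condition, the solution is also directionally differentiable; see Shapiro (Ref. 3) and Ralph and Dempe (Ref. 4). A directional weakening of MF, due to Gollan (Ref. 5), was developed by Gauvin and Janin (Ref. 6) and by Auslender and Cominetti (Ref. 7).

Bonnans (Ref. 8) considered problems without Lagrange multipliers. For right-hand side perturbations satisfying Gollan's condition, he showed that the cost falls at least as fast as the square root of the perturbation. Under a second-order condition, he obtained the leading term from a subproblem with quadratic constraints. Ref. 9 gives a general account of this theory. Lipschitz stability without MF has been obtained under constant rank hypotheses (Refs. 10, 11) and under directional conditions (Refs. 12, 13). These results go through a linear error bound for the constraints, and they do not cover even the system $x^2\le u^2$.

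We show that, for large classes of problems, square-root behavior occurs only at the boundary of the set of feasible parameters. Inside that set, feasibility itself can replace the constraint qualification. There are three results.

(a) For $C^{1,1}$ constraints that are convex in the decision variable, an error bound of exponent $1/m$, $m\ge2$, uniform over a neighborhood of the parameter, implies stability of the feasible set with exponent $1/(m-1)$. This exponent is optimal. In the main case $m=2$, which gives Lipschitz stability, we require the constraint cone to be semialgebraic. This covers nonlinear, second-order cone, and semidefinite programming, and the statement is false for general cones.

(b) For nonconvex $C^2$ programs with independent equality gradients, we characterize the constraint systems that are Lipschitz stable under every $C^2$ perturbation preserving local feasibility. The criterion is the strong second-order condition, imposed on the degenerate multipliers only.

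(c) For $C^2$ nonlinear programs that either satisfy this criterion and remain feasible, or are convex with bounded feasible sets and satisfy the bound in (a) with $m=2$, we compute the directional derivatives of the cost. In the first case, we also compute those of the solutions, provided that the Lagrange multipliers, if there are any, satisfy the strong second-order condition.

The simplest instance of (a) is the constraint $x^2\le a(u)$, where it reduces to the classical fact that the square root of a nonnegative $C^{1,1}$ function is locally Lipschitz; see Glaeser (Ref. 14). That fact, and Bronshtein's theorem on polynomials with real roots (Ref. 15), suggested the present work.

When MF fails, feasibility for all nearby parameters is a structural hypothesis. It holds whenever the model has a fallback decision. An example is the requirement $\varphi_i(x)\le\varphi_i(u)$ that $x$ be no worse than a reference decision $u$ for several criteria; here Slater's condition fails at every efficient $u$. Our main estimate also applies to perturbations that can destroy feasibility, and it then bounds the growth of the Lipschitz constant near the infeasible parameters.

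Section 2 contains notation and two lemmas, and Section 3 proves (a). Sections 4 and 5 treat convex and nonconvex programs. Section 6 gives a worked example and several counterexamples.

## 2. Preliminaries

We consider the problem

$$(\mathrm P(u))\qquad \min f(x,u),\quad\text{s.t.}\quad x\in X,\quad g(x,u)\in K.$$

Here $u\in\mathbb R^l$, $X$ is a closed ball of $\mathbb R^n$, and $K$ is a closed convex cone of $\mathbb R^p$. The data $f,g$ are at least $C^{1,1}$, i.e., they have locally Lipschitz derivatives. The feasible set, solution set, and optimal cost are denoted by $F(u)$, $S(u)$, and $v(u)$. The ball only localizes the problem: our reference point $\bar x\in F(0)$ is always interior to $X$.

We say that $F$ has the *Aubin property* at $\bar x$ if, for some $C$,

$$\operatorname{dist}(x,F(u'))\le C|u'-u|$$

for all $u,u'$ near $0$ and all $x\in F(u)$ near $\bar x$.

Let $K^\circ$ be the polar cone of $K$, and let $\Sigma$ be its set of unit vectors. The sets of degenerate multipliers and of Lagrange multipliers at $\bar x$ are

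$$\Lambda_0=\{\lambda\in\Sigma;\ \lambda\cdot g(\bar x,0)=0,\ \nabla_x(\lambda\cdot g)(\bar x,0)=0\},$$

$$\Lambda_1=\{\mu\in K^\circ;\ \mu\cdot g(\bar x,0)=0,\ \nabla_x(f+\mu\cdot g)(\bar x,0)=0\}.$$

The violation of the constraints is $\rho(x,u)=\operatorname{dist}(g(x,u),K)$. This function is $C^1$ where it is positive. At such a point, the gradient $\lambda$ of $\operatorname{dist}(\cdot,K)$ at $g(x,u)$ satisfies

$$\lambda\in\Sigma,\qquad \rho(x,u)=\lambda\cdot g(x,u),\qquad \nabla_x\rho(x,u)=g_x(x,u)^T\lambda. \tag{1}$$

We will use two hypotheses. The first is that, for some open subset $W$ of $\Sigma$ containing $\Lambda_0$,

$$\lambda\cdot g(\cdot,u)\ \text{ is convex on } X,\quad\text{for all }\lambda\in W\text{ and all }u\text{ near }0. \tag{2}$$

Convex constraints satisfy (2) with $W=\Sigma$. No convexity in $u$ is assumed. The second is an error bound over a set $U$ of parameters: for some $m\ge2$ and $\kappa>0$,

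$$\operatorname{dist}(x,F(u))\le\kappa\,\rho(x,u)^{1/m},\quad\text{for all }x\text{ near }\bar x\text{ and all }u\in U\text{ near }0. \tag{3}$$

In particular, $F(u)\ne\emptyset$ for these $u$. Remark 4.1 and Lemma 5.1 give verifiable conditions for (3).

**Lemma 2.1.** Let $W$ be an open subset of $\Sigma$ containing $\Lambda_0$. There exists $c_0>0$ such that $|g_x(x,u)^T\lambda|\ge c_0$ whenever $(x,u)$ is near $(\bar x,0)$, $\lambda\in\Sigma\setminus W$, and $\lambda\cdot g(x,u)\ge0$.

**Proof.** Otherwise, compactness gives $\lambda\in\Sigma\setminus W$ with $g_x(\bar x,0)^T\lambda=0$ and $\lambda\cdot g(\bar x,0)\ge0$. Since $g(\bar x,0)\in K$, this implies $\lambda\in\Lambda_0$, a contradiction. □

We call $\mathrm P(u)$ a *standard program* if $f,g$ are $C^2$ and $K=\{z;\ z_I\le0,\ z_J=0\}$, where $I,J$ partition $\{1,\dots,p\}$. In that case, MF is equivalent to $\Lambda_0=\emptyset$. Let $\bar I$ be the set of inequalities active at $(\bar x,0)$. For a function $\varphi(x,u)$, we write $\varphi'[d,w]$ and $\varphi''[d,w]$ for the first and second derivatives of $\sigma\mapsto\varphi(\bar x+\sigma d,\sigma w)$ at $0$. By the Farkas lemma, for $c\in\mathbb R^p$, the system

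$$g_i'[z,0]+c_i\le0\quad(i\in\bar I),\qquad g_i'[z,0]+c_i=0\quad(i\in J) \tag{4}$$

has a solution $z$ if and only if $\lambda\cdot c\le0$ for all $\lambda\in\Lambda_0$.

To a direction $w\in\mathbb R^l$ we associate the subproblem

$$(\mathrm{SP}(\bar x,w))\qquad
\begin{aligned}
\min_d\ \ &f'[d,w],\\
\text{s.t.}\ \ &g_i'[d,w]\le0\ \ (i\in\bar I),\qquad g_i'[d,w]=0\ \ (i\in J),\\
&(\lambda\cdot g)''[d,w]\le0\ \ (\lambda\in\Lambda_0).
\end{aligned}$$

It is modeled on the subproblem of Ref. 8, but it describes displacements of order $\sigma$ instead of $\sigma^{1/2}$.

**Lemma 2.2.** For a standard program, the following holds:

(i) If (3) holds with $m=2$ and $U$ a neighborhood of $0$, then each feasible point $d$ of $\mathrm{SP}(\bar x,w)$ gives a path $\bar x+\sigma d+o(\sigma)\in F(\sigma w)$, $\sigma\searrow0$.

(ii) If $F$ has the Aubin property at $\bar x$, then $\nabla_u(\lambda\cdot g)(\bar x,0)=0$ for all $\lambda\in\Lambda_0$.

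**Proof.** (i) Let $z$ solve (4) with $c=g''[d,w]$. A second-order expansion gives $\rho(\bar x+\sigma d+\sigma^2z/2,\sigma w)=o(\sigma^2)$. Now apply (3).

(ii) For any $w$, there are points $x_\sigma=\bar x+O(\sigma)$ in $F(\sigma w)$. Hence

$$0\ge\lambda\cdot g(x_\sigma,\sigma w)=\sigma\,\nabla_u(\lambda\cdot g)(\bar x,0)\cdot w+O(\sigma^2).$$

Apply this to $w$ and to $-w$. □

Gollan's condition in the direction $w$ requires $\nabla_u(\lambda\cdot g)(\bar x,0)\cdot w<0$ for all $\lambda\in\Lambda_0$. By (ii), if the Aubin property holds and MF fails, then Gollan's condition fails in every direction.

## 3. From Error Bounds to Lipschitz Stability

Hypothesis (3) immediately gives stability with exponent $1/m$. The following theorem improves this exponent.

**Theorem 3.1.** Assume (2) and (3). If $m=2$, assume also that $K$ is semialgebraic. There exist $\varepsilon,C>0$ with the following property. Let $|e|=1$ and $T>0$, let the segment $[u,u+Te]$ lie in $U$ and within distance $\varepsilon$ of $0$, and let $x\in F(u)$ with $|x-\bar x|\le\varepsilon$. Then

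$$\operatorname{dist}(x,F(u+te))\le C\,T^{1/m}\,(t/T)^{1/(m-1)},\qquad 0\le t\le T. \tag{5}$$

In particular, if $U$ is a neighborhood of $0$, then

$$\operatorname{dist}(x,F(u'))\le C'|u'-u|^{1/(m-1)}$$

for $u,u'$ near $0$ and $x\in F(u)$ near $\bar x$. For $m=2$, this is the Aubin property.

We prepare the proof with two lemmas. Fix $x,u,e,T$ as in the statement, and put

$$\delta(t)=\operatorname{dist}(x,F(u+te)),\qquad L(t)=1+\delta(t)/t.$$

All constants below are independent of $x,u,e,T$. Let $M>0$ bound both the derivative of $g$ and the Lipschitz constant of that derivative on $X\times\{|u|\le1\}$.

By (3), we have $\delta(t)\le\kappa(Mt)^{1/m}$. For $\varepsilon$ small, we may therefore assume that $T\le1$, $\delta(t)\le1$, and $M\delta(t)\le2c_0$. We may also assume that all points within distance $t+\delta(t)$ of $x$ are interior to $X$, and that (3) and Lemma 2.1 apply to them. Moreover,

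$$L(T)\le C\,T^{1/m-1}. \tag{6}$$

The first lemma says that a feasible set that has moved quickly away from $x$ must keep doing so for a longer time.

**Lemma 3.1.** There exists $C_1>1$ such that

$$L(t)\le C_1L(s),\qquad\text{whenever}\quad 0<t\le s\le\min\{T,\delta(t)^{m-1}\}.$$

**Proof.** Write $\delta=\delta(t)>0$. Let $y_0$ minimize $\rho(\cdot,u+te)$ over the closed ball with center $x$ and radius $\delta/2$. By (3), the minimum is at least $(\delta/2\kappa)^m$. Let $\lambda$ be given by (1) at $(y_0,u+te)$, and put

$$\phi(y,\tau)=\lambda\cdot g(y,u+\tau e),\qquad \xi=\nabla_y\phi(y_0,t).$$

The optimality of $y_0$ gives $\xi\cdot(y-y_0)\ge0$ on the ball. Hence $\xi\cdot(x-y_0)\ge|\xi|\delta/2$. Set

$$b=(\delta/2\kappa)^m+|\xi|\delta/4,\qquad M_1=\max\{1,M/c_0\}.$$

We claim that

$$\phi(y,t)\ge b-M_1|\xi|\,|y-x|,\qquad\text{for all }y\in X. \tag{7}$$

If $\lambda\in W$, this follows from the convexity inequality $\phi(y,t)\ge\phi(y_0,t)+\xi\cdot(y-y_0)$. If $\lambda\notin W$, Lemma 2.1 gives $|\xi|\ge c_0$, so that

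$$\phi(x,t)\ge\phi(y_0,t)+|\xi|\delta/2-M\delta^2/8\ge b.$$

Then (7) follows because $\phi(\cdot,t)$ is Lipschitz with constant $M\le M_1|\xi|$.

We have $\phi(x,0)\le0$ and $\phi(x,t)\ge b$. Hence $\partial_\tau\phi(x,\tau_0)\ge b/t$ for some $\tau_0\in(0,t)$. Let $y$ be a point of $F(u+se)$ nearest to $x$. Then

$$\partial_\tau\phi(y,\tau)\ge b/t-M(\delta(s)+s),\qquad t\le\tau\le s.$$

Integrating and using (7), we get

$$0\ge\phi(y,s)\ge b-M_1|\xi|\delta(s)+(s-t)b/t-Ms(\delta(s)+s).$$

Therefore

$$sb/t\le(M_1|\xi|+Ms)(\delta(s)+s).$$

Since $s\le\delta^{m-1}$, the first factor on the right is at most $Cb/\delta$. Thus $\delta/t\le CL(s)$. As $L(s)\ge1$, the lemma follows. □

When $m=2$, iterating Lemma 3.1 loses a constant factor at each of an unbounded number of steps. The second lemma limits this loss. It rests on the observation underlying the Newton polygon: at a zero of a polynomial, two monomials must have comparable size.

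**Lemma 3.2.** Let $m=2$, and let $K$ be semialgebraic. There exist constants $N,H,B$ and a list of at most $N$ triples $(\alpha,\beta,\gamma)$, with $(\alpha,\beta)\in\mathbb Z^2\setminus\{0\}$, $|\beta|\le H$, and $\gamma\in\mathbb R$, such that each $t\in(0,T]$ satisfies

$$|\alpha\log t+\beta\log L(t)+\gamma|\le B \tag{8}$$

for at least one triple. The list may depend on $x,u,e$, but $N,H,B$ do not.

**Proof.** Let $D(t)$ be the least $r\ge t$ for which there exists $h$ with

$$|h|\le r,\qquad \operatorname{dist}\big(g(x,u)+g_x(x,u)h+t\,g_u(x,u)e,\ K\big)\le Mr^2.$$

When $x+h\in X$, the linear expression above differs from $g(x+h,u+te)$ by at most $Mr^2$. Taking for $x+h$ a nearest point of $F(u+te)$, we get $D(t)\le t+\delta(t)$. Conversely, if $h$ corresponds to $r=D(t)$, then $\rho(x+h,u+te)\le2Mr^2$, and (3) gives $\delta(t)\le(1+\kappa\sqrt{2M})r$. Thus $z(t)=D(t)/t$ satisfies

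$$z(t)\le L(t)\le(2+\kappa\sqrt{2M})\,z(t). \tag{9}$$

By the Tarski–Seidenberg theorem (Ref. 16), the relation $z=z(t)$, $t>0$, is a Boolean combination of sign conditions on a fixed finite family of polynomials. Their variables are $t$, $z$, and the entries of $g(x,u)$, $g_x(x,u)$, and $g_u(x,u)e$.

Fix these entries, and let $\Pi(t,z)$ be the product of those polynomials that do not then vanish identically. It is a nonzero polynomial, whose degree is bounded by a constant $H$. It vanishes on the graph of $z(\cdot)$. Indeed, near a point where $\Pi\ne0$ all the signs are constant, whereas a graph has no interior point.

The polynomial $\Pi$ has at most $N_0=(H+1)^2$ nonzero terms. At $(t,z(t))$, their sum is zero. Hence the ratio of the two largest terms in absolute value lies in $[1,N_0]$. Taking logarithms, we obtain

$$|\alpha\log t+\beta\log z(t)+\gamma|\le\log N_0,$$

where $(\alpha,\beta)\neq0$ is the difference of their exponents and $\gamma$ depends only on their coefficients. There are at most $N_0^2$ pairs of terms. With (9), this gives (8). □

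**Proof of Theorem 3.1.** (a) Let $m=2$ and $0<t\le T$. Put

$$A=\log C_1,\qquad R=\exp((H+1)A),\qquad t_i=R^it.$$

Let $k\ge0$ be the first index such that $Rt_k>\min\{T,\delta(t_k)\}$. Then $t_k\le T$. Either $\delta(t_k)<Rt_k$, or $T<Rt_k\le\delta(t_k)$ and Lemma 3.1 applies with $s=T$. In both cases,

$$L(t_k)\le\max\{R+1,C_1\}\,L(T). \tag{10}$$

Put $\ell_i=\log L(t_i)$ for $0\le i\le k$. Lemma 3.1 gives $\ell_i-\ell_{i+1}\le A$ for $i<k$. Attach to each $i$ a triple for which (8) holds at $t_i$. We claim that

$$\ell_i-\ell_j\le2B,\qquad\text{if } i<j\text{ have the same triple}. \tag{11}$$

Let $\Delta=\ell_i-\ell_j$, which we may suppose positive. We have

$$\Delta\le A(j-i),\qquad |\alpha(H+1)A(j-i)-\beta\Delta|\le2B.$$

If $\alpha=0$, then $|\beta|\ge1$, and so $\Delta\le2B$. If $\alpha\ne0$, then

$$2B\ge(H+1)A(j-i)-H\Delta\ge\Delta.$$

This proves (11).

Start from the index $0$ and pass to the last index having the same triple. If that index is not $k$, advance by one and repeat. No triple is used in two rounds, so there are at most $N$ rounds. Hence $\ell_0-\ell_k\le N(2B+A)$. With (10) and (6), we get $L(t)\le CT^{-1/2}$, which implies (5).

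(b) Let $m>2$, and put $\Theta(t)=\delta(t)^{m-1}/t$. Estimate (5) amounts to $\Theta(t)\le CT^{-1/m}$. As $T\le1$, we may suppose that

$$\Theta(t)\ge(2C_1)^{(m-1)/(m-2)}.$$

Since $\delta(t)\le1$, we then have $\delta(t)/t\ge\Theta(t)\ge2C_1$. Let $s=\delta(t)^{m-1}=\Theta(t)t\ge2t$. If $s\le T$, Lemma 3.1 gives $\delta(s)/s\ge\delta(t)/(2C_1t)$. Consequently,

$$\Theta(s)\ge\big(\Theta(t)/2C_1\big)^{m-1}\ge\Theta(t).$$

Repeating this step finitely many times, we reach $t'\le T$ with $\Theta(t')\ge\Theta(t)$ and $\delta(t')^{m-1}>T$. Lemma 3.1 with $s=T$, together with (6), gives

$$\Theta(t')=\big(\delta(t')/t'\big)^{m-1}(t')^{m-2}\le C\,T^{(1/m-1)(m-1)}\,T^{m-2}=C\,T^{-1/m}.$$

This proves (5).

The last statement of the theorem follows by taking $|u|,|u'|\le\varepsilon/4$ and $T=\varepsilon/2$, with $\varepsilon$ so small that $U$ contains the ball of radius $\varepsilon$. □

## 4. The Convex Case

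We now obtain a version of Gol'shtein's theorem without Slater's condition. The solution need not be unique, and Lagrange multipliers need not exist.

**Theorem 4.1.** Consider a standard program in which $f$ and the $g_i$, $i\in I$, are convex in $x$, and $g_J$ is affine in $x$. Assume that $F(0)$ lies in the interior of $X$. Assume also that the inequality in (3) holds with $m=2$ for all $x\in X$ and all $u$ near $0$. Then $v$ is Lipschitz near $0$, and so is $F$ for the Hausdorff distance. For every $w$,

$$\lim_{\sigma\searrow0}\frac{v(\sigma w)-v(0)}{\sigma}=\min_{\bar x\in S(0)}\ \inf\mathrm{SP}(\bar x,w). \tag{12}$$

**Proof.** Theorem 3.1 gives the Aubin property at each point of the compact set $F(0)$. Finitely many of the corresponding open neighborhoods cover $F(0)$, and they cover $F(u)$ for small $u$. Hence $F$ is Lipschitz, and so is $v$. By Lemma 2.2(i), the upper limit of the quotient in (12) is at most $\inf\mathrm{SP}(\bar x,w)$ for every $\bar x\in S(0)$.

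Let $\sigma_k\searrow0$ be a sequence along which the quotient tends to its lower limit $\theta$, which is finite. Take $x_k\in S(\sigma_kw)$. Since $F$ is Lipschitz, we can write

$$x_k=y_k+\sigma_kd_k,\qquad y_k\in F(0),\qquad \{d_k\}\text{ bounded}.$$

Along a subsequence, $d_k\to d$ and $y_k\to\bar x\in S(0)$. It remains to construct a feasible point of $\mathrm{SP}(\bar x,w)$ with cost at most $\theta$.

Let $\lambda$ be a degenerate multiplier at $\bar x$. The convex function $\lambda\cdot g(\cdot,0)$ is nonnegative on $X$ and nonpositive on $F(0)$. Hence $\lambda$ is a degenerate multiplier at every point of $F(0)$. By Lemma 2.2(ii), the function $\lambda\cdot g$ and its full gradient in $(x,u)$ vanish on $F(0)\times\{0\}$.

Expanding the inequality $\lambda\cdot g(x_k,\sigma_kw)\le0$ around $(y_k,0)$, we obtain $(\lambda\cdot g)''[d,w]\le0$. Let $E$ be the linear span of $F(0)-\bar x$. Since $F(0)$ is convex, we may differentiate the gradient of $\lambda\cdot g$ along segments issuing from $\bar x$. This shows that $E\times\{0\}$ lies in the kernel of the full Hessian of $\lambda\cdot g$ at $(\bar x,0)$. Thus

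$$(\lambda\cdot g)''[d+h,w]\le0,\qquad\text{for all }h\in E,\ \lambda\in\Lambda_0. \tag{13}$$

Put $h_k=(y_k-\bar x)/\sigma_k\in E$; this sequence may be unbounded. For $i\in\bar I$, convexity gives

$$0\ge g_i(x_k,\sigma_kw)=g_i(y_k,0)+\sigma_kg_i'[d,w]+o(\sigma_k)\ge\sigma_kg_i'[d+h_k,w]+o(\sigma_k).$$

For $i\in J$, the same relations hold with equalities. The same computation for $f$ gives $f'[d+h_k,w]\le\theta+o(1)$.

The right-hand sides for which a finite linear system is solvable form a closed set. Hence there exists $h\in E$ such that $d+h$ satisfies the linear constraints of $\mathrm{SP}(\bar x,w)$ and $f'[d+h,w]\le\theta$. By (13), it also satisfies the quadratic constraints. □

**Remark 4.1.** Suppose that the constraints consist of one or more inequalities that are strongly convex in $x$, uniformly in $u$, and possibly a linear system $Ax\le b(u)$ with $A$ fixed. Then, for $X$ large, the error bound in Theorem 4.1 holds as soon as the problem is feasible for all $u$ near $0$.

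Indeed, by Hoffman's lemma (see Ref. 9), any $x\in X$ is within $C\rho(x,u)$ of a point $x'$ satisfying the linear system. Let $G$ be the maximum of the strongly convex constraints, so that $G(x')\le C\rho(x,u)$. If $G(x')>0$, join a feasible point to $x'$ by a segment, and let $y$ be the last feasible point on it. Then $G(y)=0$, and the derivative of $G$ at $y$ toward $x'$ is nonnegative. Hence $G(x')\ge c|x'-y|^2$ with a fixed $c>0$, which gives the bound.

## 5. The Nonconvex Case

In this section, the program is standard and the gradients $\nabla_xg_i(\bar x,0)$, $i\in J$, are linearly independent. Thus $\lambda_I\ne0$ for all $\lambda\in\Lambda_0$. Since the results are local, we discard the inactive constraints and suppose that $\bar I=I$. For a multiplier $\lambda$, let

$$V(\lambda)=\{d;\ g_i'[d,0]=0\text{ for }i\in J\text{ and for }i\in I\text{ with }\lambda_i>0\}.$$

We consider the strong second-order condition on the degenerate multipliers:

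$$(\lambda\cdot g)''[d,0]>0,\qquad\text{for all }\lambda\in\Lambda_0,\ d\in V(\lambda)\setminus\{0\}. \tag{14}$$

It involves only the unperturbed constraints, and it holds trivially under MF. It also holds in both examples of Ref. 8.

**Lemma 5.1.** Assume (14), and let $X$ be a sufficiently small ball centered at $\bar x$. Then (3) and the conclusions of Theorem 3.1 hold with $m=2$ and $U=\{u;\ F(u)\ne\emptyset\}$. If $\Lambda_0\ne\emptyset$, then $F(0)=\{\bar x\}$.

**Proof.** We use the classical device of adding squares. For $a>0$, put

$$\tilde g_i=g_i+ag_i^2+a|g_J|^2\quad(i\in I),\qquad \tilde g_J=g_J.$$

Near $(\bar x,0)$, the new system has the same feasible points, and its violation satisfies $\tilde\rho\le C\rho$. It has the same degenerate multipliers, and

$$(\lambda\cdot\tilde g)''[d,0]=(\lambda\cdot g)''[d,0]+2a\sum_{i\in I}\lambda_i\big(g_i'[d,0]^2+|g_J'[d,0]|^2\big).$$

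The sum is nonnegative. By (14), it is positive on the compact set of pairs $(\lambda,d)$ with $\lambda\in\Lambda_0$, $|d|=1$, and $(\lambda\cdot g)''[d,0]\le0$. Hence, for $a$ large, the left-hand side is positive definite for all $\lambda\in\Lambda_0$.

By continuity, there are an open neighborhood $W$ of $\Lambda_0$ in $\Sigma$ and $\eta>0$ such that $\lambda\cdot\tilde g(\cdot,u)$ is strongly convex on $X$ with modulus $\eta$, for $\lambda\in W$ and for $X$ and $u$ small. Thus $\tilde g$ satisfies (2). If $\lambda\in\Lambda_0$, then $\lambda\cdot\tilde g(\cdot,0)$ is positive on $X\setminus\{\bar x\}$, which proves the last statement.

Reduce $X$ so that, for small $u$, we have $\tilde\rho\le1$ on $X$ and Lemma 2.1 applies to $\tilde g$ throughout $X$. Let $u\in U$ be small. Take $y\in X$ with $\tilde\rho(y,u)>0$, and let $\lambda$ be given by (1) for $\tilde g$.

If $\lambda\notin W$, then $|\nabla_x\tilde\rho(y,u)|\ge c_0$. If $\lambda\in W$, take any $y'\in F(u)$. Strong convexity gives

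$$0\ge\lambda\cdot\tilde g(y',u)\ge\tilde\rho(y,u)-|\nabla_x\tilde\rho(y,u)|^2/(2\eta).$$

In both cases, $|\nabla_x\tilde\rho^{1/2}(y,u)|\ge c_1$ for a fixed $c_1>0$.

We conclude by the usual variational argument. Given $x\in X$, let $y$ minimize

$$\tilde\rho(y,u)^{1/2}+(c_1/2)|y-x|$$

over $X$. Then $|y-x|\le(2/c_1)\tilde\rho(x,u)^{1/2}$, so $y$ is interior to $X$ when $(x,u)$ is near $(\bar x,0)$. If $\tilde\rho(y,u)$ were positive, optimality would give $|\nabla_x\tilde\rho^{1/2}(y,u)|\le c_1/2$, a contradiction. Hence $y\in F(u)$. This proves (3) for $\tilde g$, and therefore for $g$. Finally, we apply Theorem 3.1 to $\tilde g$. □

**Theorem 5.1.** Let the unperturbed constraints $g(\cdot,0)$ be $C^2$, with linearly independent equality gradients at $\bar x$. The following are equivalent:

(i) Condition (14) holds.

(ii) For every $C^2$ perturbation $g(x,u)$, with any number of parameters, such that $\operatorname{dist}(\bar x,F(u))\to0$ as $u\to0$, the mapping $F$ has the Aubin property at $\bar x$.

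**Proof.** Lemma 5.1 shows that (i) implies (ii). Suppose that (14) fails for some $\lambda$ and $d$, and write $g(x)$ for $g(x,0)$.

The cone generated by $\Lambda_0$ is polyhedral and pointed. Hence $\lambda$ is a positive combination of extreme multipliers $\lambda^j$, and $V(\lambda)\subset V(\lambda^j)$ for each $j$. One of the $\lambda^j$ violates (14) with the same $d$, so we may suppose that $\lambda$ is extreme. Let $I_+=\{i\in I;\ \lambda_i>0\}$. Then $\lambda$ is the only element of $\Lambda_0$ supported in $I_+\cup J$.

Consequently, system (4), restricted to $I_+\cup J$ and with $c=g''[d,0]$, has a solution $z$. The implicit function theorem gives a path $x(\tau)=\bar x+\tau d+\tau^2z/2+o(\tau^2)$ with

$$g_J(x(\tau))=0,\qquad g_i(x(\tau))\le o(\tau^2)\quad(i\in I_+).$$

Define

$$G_i(x,s)=g_i(x)-s^2|x-\bar x|^2\quad(i\in I_+),\qquad G_i(x,s)=g_i(x)-s^2\quad(i\in I\setminus I_+),$$

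and

$$\omega(s)=\max\{-\max_{i\in I}G_i(x,s);\ g_J(x)=0,\ |x-\bar x|\le|s|\}.$$

Taking $x=x(\tau)$ with $\tau$ small shows that $\omega(s)>0$ for $s\ne0$. Also, $\omega$ is nondecreasing in $|s|$. Hence there is a $C^\infty$ function $\chi$ with $\chi(0)=0$ and $0<\chi(s)\le\omega(s)$ for small $s\ne0$. It suffices to sum, with sufficiently small positive weights, smooth functions that vanish for $|s|\le2^{-k}$ and are positive elsewhere.

With $u=(s,t)$, consider the constraints

$$G_i(x,s)+t\chi(s)\le0\quad(i\in I),\qquad g_J(x)=0.$$

For small $s$ and $|t|\le1$, they have a feasible point within distance $|s|$ of $\bar x$. Moreover, $\bar x\in F(s,0)$. If $y\in F(s,t)$, combining the constraints with the weights $\lambda$ gives

$$t\chi(s)\sum_{i\in I}\lambda_i\le C|y-\bar x|^2.$$

For each small $s\ne0$, we thus have $\operatorname{dist}(\bar x,F(s,t))\ge c(s)t^{1/2}$ for $t>0$, with $c(s)>0$. The Aubin property fails. □

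**Remark 5.1.** Suppose that (14) holds and $\Lambda_0\ne\emptyset$, and let the perturbation be arbitrary, for instance in the right-hand side. By Lemma 5.1 and compactness, $F(u)$ lies close to $\bar x$ for small $u$. Estimate (5) then shows that, near $0$, both $F$ and $v$ are locally Lipschitz in the interior of $U$, with constant at most

$$C\big(1+\operatorname{dist}(u,\mathbb R^l\setminus U)^{-1/2}\big).$$

Example 5.1 of Ref. 8 shows that the exponent $-1/2$ is attained.

We now turn to the solutions. When Lagrange multipliers exist, we will use the usual strong second-order condition:

$$(f+\mu\cdot g)''[d,0]>0,\qquad\text{for all }\mu\in\Lambda_1,\ d\in V(\mu)\setminus\{0\}. \tag{15}$$

Let $\mathrm{LP}(w)$ be the linear program obtained by deleting the quadratic constraints of $\mathrm{SP}(\bar x,w)$. Its dual maximizes $\nabla_u(f+\mu\cdot g)(\bar x,0)\cdot w$ over $\mu\in\Lambda_1$. When the set $\Lambda^*(w)$ of dual solutions is nonempty, put

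$$Q(d)=\sup\{(f+\mu\cdot g)''[d,w];\ \mu\in\Lambda^*(w)\}.$$

**Theorem 5.2.** Consider a standard program with linearly independent equality gradients at $\bar x$. Assume that $\Lambda_0\ne\emptyset$ and that (14) holds. Let $X$ be as in Lemma 5.1, and assume that $F(u)\ne\emptyset$ for all $u$ near $0$. Then $v$ is Lipschitz near $0$, and for every $w$ the following holds:

(i) $\mathrm{SP}(\bar x,w)$ has a solution, and $v(\sigma w)=v(0)+\sigma\min\mathrm{SP}(\bar x,w)+o(\sigma)$ as $\sigma\searrow0$.

(ii) If $\Lambda_1=\emptyset$, this solution $d(w)$ is unique. Every choice of $x(\sigma)\in S(\sigma w)$ satisfies

$$x(\sigma)=\bar x+\sigma d(w)+o(\sigma). \tag{16}$$

(iii) If $\Lambda_1\ne\emptyset$ and (15) holds, then (16) still holds. Here $d(w)$ is the solution of $\mathrm{SP}(\bar x,w)$ if there is only one, and otherwise the unique minimizer of $Q$ among its solutions.

**Proof.** (a) By Lemma 5.1, $F$ has the Aubin property and $F(0)=\{\bar x\}$. By compactness, $F(u)$ lies close to $\bar x$ for small $u$. Hence $F$ and $v$ are Lipschitz, and $(x(\sigma)-\bar x)/\sigma$ is bounded. Let $\bar d$ be its limit along a sequence $\sigma_k\searrow0$.

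A first-order expansion shows that $\bar d$ satisfies the linear constraints of the subproblem. For $\lambda\in\Lambda_0$, the function $\lambda\cdot g$ and its full gradient vanish at $(\bar x,0)$, by Lemma 2.2(ii). A second-order expansion then shows that $\bar d$ satisfies the quadratic constraints. Comparing $x(\sigma_k)$ with the paths of Lemma 2.2(i), we see that $\bar d$ solves the subproblem. Since this holds for every limit point, (i) follows. So does (16) when the solution set $D^*$ of the subproblem is a singleton.

(b) Let $d$ be feasible for $\mathrm{LP}(w)$, and let $\lambda\in\Lambda_0$. The terms of $\sum_i\lambda_ig_i'[d,w]$ are nonpositive and their sum is zero, so they all vanish. Hence the difference of two feasible points of $\mathrm{LP}(w)$ lies in $V(\lambda)$. By (14) and the compactness of $\Lambda_0$, the continuous function

$$q(d)=\max\{(\lambda\cdot g)''[d,w];\ \lambda\in\Lambda_0\}$$

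is strictly convex on the feasible set of $\mathrm{LP}(w)$. In particular, $D^*$ is convex.

Suppose that $D^*$ contains two points. Their midpoint $d^0$ satisfies $q(d^0)<0$. It is therefore a local, hence global, solution of $\mathrm{LP}(w)$. By duality, $\Lambda^*(w)\ne\emptyset$, so $\Lambda_1\ne\emptyset$. This proves (ii).

(c) It remains to prove (iii) when $D^*$ is not a singleton. We follow the second-order argument of Refs. 3 and 7, with the inequality $q<0$ in place of their qualification hypotheses. By (b), all points of $D^*$ solve $\mathrm{LP}(w)$. Let $\theta$ be its value, and put

$$r(\sigma)=2\,[v(\sigma w)-v(0)-\sigma\theta]/\sigma^2.$$

For $\mu\in\Lambda^*(w)$, we have $v(\sigma w)\ge(f+\mu\cdot g)(x(\sigma),\sigma w)$. Expanding the right-hand side and taking the supremum over $\mu$, we get

$$\liminf_k r(\sigma_k)\ge Q(\bar d). \tag{17}$$

Let $d\in D^*$ with $q(d)<0$, and let $I(d)=\{i\in I;\ g_i'[d,w]=0\}$. Consider the linear program

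$$\begin{aligned}
\min_z\ \ &f'[z,0]+f''[d,w],\\
\text{s.t.}\ \ &g_i'[z,0]+g_i''[d,w]\le0\ \ (i\in I(d)),\qquad g_i'[z,0]+g_i''[d,w]=0\ \ (i\in J).
\end{aligned}$$

Since $q(d)<0$, system (4) is solvable when $c$ is obtained from $g''[d,w]$ by adding a small positive number to the components in $I$. Hence this program has a feasible point at which all the inequalities are strict. Its dual feasible set consists of the Lagrange multipliers supported in $I(d)\cup J$. By complementary slackness, this set is $\Lambda^*(w)$. The value of the program is therefore finite and equal to $Q(d)$, and it is approached by strictly feasible points $z$.

For such a $z$, a correction of size $o(\sigma^2)$ restores the equality constraints at $\bar x+\sigma d+\sigma^2z/2$. The corrected point lies in $F(\sigma w)$ for small $\sigma$. Expanding its cost gives $\limsup r(\sigma)\le Q(d)$. With (17), we obtain

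$$Q(\bar d)\le Q(d)<\infty,\qquad\text{for all }d\in D^*\text{ with }q(d)<0. \tag{18}$$

For $\mu\in\Lambda^*(w)$, differences of points of $D^*$ lie in $V(\mu)$. By (15), each function in the supremum defining $Q$ is strictly convex on $D^*$. For any $d\in D^*$, apply (18) to $(1-\tau)d+\tau d^0$, use the convexity of $Q$, and let $\tau\searrow0$. This shows that $\bar d$ minimizes $Q$ over $D^*$.

If there were two minimizers, the supremum defining $Q$ at their midpoint would be attained, since it is the finite value of a linear program. Strict convexity would then give a contradiction. Hence the limit point $\bar d$ is unique, and (16) follows. □

**Remark 5.2.** When $\Lambda_0=\emptyset$, the directional differentiability of a local solution under (15) is known (Refs. 3, 4). Theorem 5.2 shows that MF can be replaced there by the independence of the equality gradients and the local feasibility of the perturbed problems, provided that the strong second-order condition is also required of the degenerate multipliers.

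## 6. Examples

The first example illustrates Theorem 5.2. The others show the limits of the results. In each of them, $\bar x=0$.

**Example 6.1.** We give a different perturbation to the problem of Example 5.1 in Ref. 8:

$$\min x_1,\quad\text{s.t.}\quad x_1^2-x_2\le u_1+2u_1^2,\qquad x_1^2+x_2\le-u_1+4u_2x_1.$$

The point $(0,-u_1)$ is always feasible. We have $\Lambda_1=\emptyset$ and $\Lambda_0=\{(1,1)/\sqrt2\}$, and (14) holds. The linearized problem is unbounded for every $w$. The subproblem is

$$\min d_1,\quad\text{s.t.}\quad d_2=-w_1,\qquad d_1^2-2w_2d_1-w_1^2\le0.$$

Hence $d(w)=(w_2-|w|,-w_1)$. This agrees with the exact solution

$$x_1=u_2-|u|,\qquad x_2=x_1^2-u_1-2u_1^2.$$

The first-order variation of the cost thus depends on second derivatives of the constraints.

**Example 6.2.** The exponent in Theorem 3.1 is optimal. The convex constraint $|x|^m-ux\le0$ is satisfied by $x=0$ for all $u$. The argument of Remark 4.1, with the uniform convexity of order $m$ of $|x|^m$, gives (3). For small $u>0$, we have $F(u)=[0,u^{1/(m-1)}]$, whereas $F(0)=\{0\}$. In particular, no error bound of exponent less than $1/2$ implies the Aubin property.

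**Example 6.3.** Hypothesis (2) cannot be omitted. The system $x\ge0$, $x^2\ge u$ satisfies (3) with $m=2$ and $U=\mathbb R$. However, $\operatorname{dist}(0,F(u))=u^{1/2}$ for small $u>0$.

**Example 6.4.** The semialgebraicity of $K$ cannot be omitted when $m=2$. Let $g(x,u)=(x,u,1,u^2)$ and

$$K=\{z\in\mathbb R^4;\ az_1-(a\log a)z_2-a^2z_3-z_4\le0,\text{ for all }0<a\le1\}.$$

Since $g$ is affine in $x$, (2) holds. The constraint reads $x\le\varphi(u):=\inf_a\psi(a)$, where

$$\psi(a)=a+u^2/a+u\log a.$$

For small $u\ne0$, the infimum is attained at $a^*=(\sqrt5|u|-u)/2$. Hence

$$\varphi(u)=u\log|u|+O(|u|),\qquad\varphi(0)=0,$$

and the Aubin property fails.

To check (3), note that $\psi'(a)=1+u/a-(u/a)^2\le5/4$. Let $x=\varphi(u)+\delta$, with $\delta>0$ small, and take $a=a^*+\delta/2$, where $a^*=0$ if $u=0$. The corresponding linear form has norm at most $2$, and its value at $g(x,u)$ is

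$$a(x-\psi(a))\ge(\delta/2)(3\delta/8).$$

Thus $\rho(x,u)\ge3\delta^2/32$, and (3) holds with $m=2$ and $U=\mathbb R$.

**Example 6.5.** The constant in (3) must be uniform in $u$, and (14) cannot be replaced by the weak second-order condition of Ref. 8. Consider

$$\min x,\quad\text{s.t.}\quad x^2\le u_1^2,\qquad -u_2x\le0.$$

This program is convex in $x$ and always feasible. For each fixed $u$, it has a square-root error bound. The weak second-order condition holds at $u=0$, with the degenerate multiplier $(1,0)$. Yet $v(u)=0$ for $u_2>0$, and $v(u)=-|u_1|$ for $u_2\le0$. Thus $v$ has discontinuities in every neighborhood of $0$.

**Example 6.6.** The hypotheses of Theorem 4.1 do not give directional derivatives of the solutions. Consider

$$\min x_1^2-x_2,\quad\text{s.t.}\quad 0\le x_1\le1,\qquad x_2^2\le u^2x_1.$$

The error bound follows by projecting first $x_1$, and then $x_2$, on their admissible intervals. For small $u$, the cost is $O(|u|^{4/3})$, in agreement with (12), but the solution has $x_1=(|u|/4)^{2/3}$.
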